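# A short proof of the oracle property of bridge estimators with mixing errors

Claude

*Autonomous unpublished manuscript*

## Summary

Bridge regression selects variables and estimates their coefficients in one step. Lee, Park & Yoon (2014) prove that it has the oracle property in a time series regression with $T$ observations and a fixed number of predictors. They take a penalty order $0<\gamma<1$ and a penalty parameter $T^{\gamma/2}\ll\lambda\ll T^{1/2}$. Their covariates and errors are stationary sequences, independent of each other, that satisfy moment, nondegeneracy and strong mixing conditions. We give a short proof of their theorem under the same assumptions. Comparing the minimum of the objective function with its values at three points shows that the bridge estimator lies within $O_P(\lambda/T)$ of the least squares fit of the true submodel. Sparsity follows at once, and asymptotic normality reduces to the classical central limit theorem for mixing sequences. No preliminary consistency result is needed, and the objective function is never differentiated.

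*Key words:* asymptotic normality; bridge regression; mixing processes; oracle property; variable selection.

## 1. Introduction

When a linear regression is fitted to data collected over time, the errors are often serially correlated and some of the candidate predictors are irrelevant. Bridge regression (Frank & Friedman 1993) removes such predictors by adding an $L_\gamma$ penalty to the residual sum of squares. A standard benchmark for a method of this kind is the oracle property (Fan & Li 2001). It requires that the zero coefficients be estimated as exactly zero with probability tending to one, and that the other estimates have the limit law they would have if the true submodel were known.

Several proofs of results of this type are available. For independent errors, Knight & Fu (2000) obtain the limit law of bridge estimators from the limit of the rescaled objective function, and Huang, Horowitz & Ma (2008) allow the number of predictors to grow. Lee, Park & Yoon (2014) adapt the latter argument to mixing errors in fixed dimension. Suzuki & Yoshida (2018) treat a general quadratic loss with a bridge penalty, and De Gregorio & Iafrate (2020) extend their results to several rates of convergence. The argument of Suzuki & Yoshida (2018) is the shortest earlier route that we know to the theorem of Lee, Park & Yoon (2014). Like the original proof, it has three stages: a rate of convergence, then sparsity, then a linear expansion of the remaining estimates.

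The aim of this paper is to replace these stages by a single estimate. We compare the bridge estimator with the oracle least squares estimator instead of the true parameter. The noise term in the comparison then involves only the estimates of the zero coefficients. Each of these estimates is either zero or much larger than the noise level, so the noise term can be absorbed into the quadratic part of the objective function.

The ingredients have precedents. Chen, Xu & Ye (2010) establish lower bounds for the nonzero entries of bridge solutions, and our Lemma 2 is a finite-difference version of their second-order bound. The scalar inequality in our Lemma 1 appears, for $\gamma\le1$, in Suzuki & Yoshida (2018). Zhang & Zhang (2012) relate concave penalized estimators to the oracle least squares estimator in high dimensions. For other penalties, Fan & Lv (2014) and Ghosh, Gupta & Ghosh (2026) derive selection consistency from a minimum size or cost of a nonzero estimate. What we add is the absorption step for the bridge estimator, and the shorter proof that results.

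Section 2 gives the model and the theorems. Section 3 compares the proof with the earlier ones. The Appendix contains the complete proofs.

## 2. Bridge estimators under mixing errors

The observations follow the model

$$Y_t=\boldsymbol x_t^\top\boldsymbol\beta_0+e_t,\qquad t=1,\dots,T, \tag{1}$$

where $\boldsymbol x_t\in R^p$ and $p$ is fixed. Given $\gamma>0$ and $\lambda=\lambda_T\ge0$, a bridge estimator $\hat{\boldsymbol\beta}_T=(\hat\beta_1,\dots,\hat\beta_p)^\top$ is any measurable global minimizer of

$$L_T(\boldsymbol\beta)=\|\boldsymbol Y-\boldsymbol X\boldsymbol\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|^\gamma. \tag{2}$$

Here $\boldsymbol X$ has rows $\boldsymbol x_t^\top$, and $\boldsymbol Y$ and $\boldsymbol e$ are the vectors of responses and errors. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

Let $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^\top,\boldsymbol 0^\top)^\top$, where $\boldsymbol\beta_{10}$ lists the $k$ nonzero coefficients. In the same way we split $\hat{\boldsymbol\beta}_T$ into $\hat{\boldsymbol\beta}_{1T}$ and $\hat{\boldsymbol\beta}_{2T}$, $\boldsymbol x_t$ into $\boldsymbol x_{1,t}$ and $\boldsymbol x_{2,t}$, and $\boldsymbol X$ into $\boldsymbol X_1$ and $\boldsymbol X_2$. Put $\Sigma_T=T^{-1}\boldsymbol X^\top\boldsymbol X$ and $\Sigma_{1T}=T^{-1}\boldsymbol X_1^\top\boldsymbol X_1$. The oracle least squares estimator is $\tilde{\boldsymbol\beta}_T=(\tilde{\boldsymbol\beta}_{1T}^\top,\boldsymbol 0^\top)^\top$, where $\tilde{\boldsymbol\beta}_{1T}$ is the minimum-norm least squares coefficient of $\boldsymbol Y$ on $\boldsymbol X_1$.

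The strong mixing coefficient $\alpha_x(m)$ of $\{\boldsymbol x_t\}$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $n$, all $A\in\sigma(\boldsymbol x_t:t\le n)$ and all $B\in\sigma(\boldsymbol x_t:t\ge n+m)$. The coefficients of other sequences are defined likewise. The regularity conditions are those of Lee, Park & Yoon (2014):

(**A**1) The errors are strictly stationary and ergodic, with $Ee_t=0$ and $0<\sigma_e^2=Ee_t^2<\infty$. Their autocovariances $\gamma_e(j)=E(e_te_{t+j})$ are absolutely summable.

(**A**2) The covariates are strictly stationary and ergodic, with $E\boldsymbol x_t=\boldsymbol 0$, $\sigma_x^2=E\|\boldsymbol x_t\|^2<\infty$ and $\Sigma=E[\boldsymbol x_t\boldsymbol x_t^\top]$ positive definite.

(**A**3) The covariate sequence is independent of the error sequence.

(**A**4) (a) $\lambda T^{-1/2}\to0$; (b) $\lambda T^{-\gamma/2}\to\infty$.

(**A**5) For some $\delta>0$, we have $E|e_t|^{2+\delta}<\infty$, $E|\boldsymbol u^\top\boldsymbol x_t|^{2+\delta}<\infty$ for every unit vector $\boldsymbol u$, and

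$$\sum_{m=0}^\infty\alpha_x(m)^{\delta/(2+\delta)}<\infty,\qquad\sum_{m=0}^\infty\alpha_e(m)^{\delta/(2+\delta)}<\infty.$$

**Remark 2.1.** Lee, Park & Yoon (2014) also take the data to be centered and standardized. Our proofs do not need this. Remark 4.1 shows that the conclusions persist when these operations are applied before fitting.

We now state their two theorems. The second is the main result. We include the first because it follows from the same inequality.

**Theorem 1.** (Consistency) *Let $\gamma>0$. Under (**A**1)–(**A**3) and (**A**4)(a),*

$$\|\hat{\boldsymbol\beta}_T-\boldsymbol\beta_0\|=O_P(T^{-1/2}).$$

**Theorem 2.** (Oracle property) *Let $0<\gamma<1$ and assume (**A**1)–(**A**5).*

*(i) (Sparsity) $P(\hat{\boldsymbol\beta}_{2T}=\boldsymbol 0)\to1$.*

*(ii) (Asymptotic normality) Put $\Sigma_1=E[\boldsymbol x_{1,1}\boldsymbol x_{1,1}^\top]$ and*

$$\boldsymbol K=\sigma_e^2\Sigma_1^{-1}+2\sum_{j=1}^\infty\gamma_e(j)\,\Sigma_1^{-1}E[\boldsymbol x_{1,1}\boldsymbol x_{1,1+j}^\top]\,\Sigma_1^{-1}.$$

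*If $\boldsymbol K$ is positive definite, then $T^{1/2}(\hat{\boldsymbol\beta}_{1T}-\boldsymbol\beta_{10})\xrightarrow{D}N(\boldsymbol 0,\boldsymbol K)$.*

**Remark 2.2.** We keep the original formula for $\boldsymbol K$, although this matrix need not be symmetric. As in the original proof, only its quadratic form matters. Thus $N(\boldsymbol 0,\boldsymbol K)$ denotes the centered normal law with variance $\boldsymbol a^\top\boldsymbol K\boldsymbol a$ in each direction $\boldsymbol a$, whose covariance matrix is $(\boldsymbol K+\boldsymbol K^\top)/2$.

**Remark 2.3.** The proof gives somewhat more. For $0<\gamma<1$, conditions (**A**1)–(**A**3) and (**A**4)(b) alone imply

$$\|\hat{\boldsymbol\beta}_T-\tilde{\boldsymbol\beta}_T\|=O_P(\lambda/T). \tag{3}$$

Condition (**A**5) is used only to find the limit law of the unpenalized estimator $\tilde{\boldsymbol\beta}_T$.

## 3. Comparison with earlier proofs

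Lee, Park & Yoon (2014) first obtain a crude rate with the help of Egorov's theorem. They sharpen it to $T^{-1/2}$ by applying a maximal inequality on dyadic shells. They then prove sparsity from a four-term local expansion of $L_T$, and refer to Huang, Horowitz & Ma (2008) for the linear expansion of $\hat{\boldsymbol\beta}_{1T}$.

Theorems 1–3 of Suzuki & Yoshida (2018) apply to (2) with ordinary least squares as the initial estimator, $\Sigma_T$ as the quadratic form and $\lambda/T$ as the penalty weights. Their first stage compares $\hat{\boldsymbol\beta}_T$ with $\boldsymbol\beta_0$ to obtain the rate. Their second differentiates the objective function in a null coordinate and uses the rate to bound the resulting score. Their third restricts to the event that the selected model is exactly right, differentiates in the other coordinates, and solves the resulting block system.

In the present proof, Lemma 1 takes about as much work as their first stage. The other two stages are replaced by Lemma 2, which is a one-line identity free of the errors, and by its substitution into Lemma 1. Theorem 2 therefore does not depend on Theorem 1, and part (ii) does not depend on part (i). We also never need to show that the estimates of the nonzero coefficients stay away from the singularity of the penalty.

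The simplification lies in the treatment of the penalty. All three routes need the ergodic theorem and a central limit theorem for sums of a mixing sequence. We quote these two classical results and prove the rest.

## 4. Appendix

Throughout, $\rho_T$ is the smallest eigenvalue of $\Sigma_T$, the $\tilde\beta_j$ are the coordinates of $\tilde{\boldsymbol\beta}_T$, and

$$\boldsymbol h=\hat{\boldsymbol\beta}_T-\tilde{\boldsymbol\beta}_T,\qquad \boldsymbol r=\boldsymbol Y-\boldsymbol X\tilde{\boldsymbol\beta}_T,\qquad R_T=\frac2T\|\boldsymbol X^\top\boldsymbol r\|,\qquad c_T=\max(1,\gamma)\sum_{j:\,\tilde\beta_j\ne0}|\tilde\beta_j|^{\gamma-1}.$$

The second block of $\boldsymbol h$ is $\hat{\boldsymbol\beta}_{2T}$, so $\|\hat{\boldsymbol\beta}_{2T}\|\le\|\boldsymbol h\|$.

We first record the usual facts about least squares under (**A**1)–(**A**3). The ergodic theorem gives $\Sigma_T\to\Sigma$ almost surely. Independence and the Cauchy–Schwarz inequality give

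$$E\|\boldsymbol X^\top\boldsymbol e\|^2=\sum_{s,t=1}^T\gamma_e(s-t)\,E(\boldsymbol x_s^\top\boldsymbol x_t)\le2T\sigma_x^2\sum_{j=0}^\infty|\gamma_e(j)|,$$

so $\boldsymbol X^\top\boldsymbol e=O_P(T^{1/2})$. We work on the event $\{\rho_T>0\}$, whose probability tends to one. On this event

$$T^{1/2}(\tilde{\boldsymbol\beta}_{1T}-\boldsymbol\beta_{10})=\Sigma_{1T}^{-1}\,T^{-1/2}\boldsymbol X_1^\top\boldsymbol e=O_P(1). \tag{4}$$

Since $\boldsymbol X^\top\boldsymbol r=\boldsymbol X^\top\boldsymbol e-T\Sigma_T(\tilde{\boldsymbol\beta}_T-\boldsymbol\beta_0)$, and since no coordinate of $\boldsymbol\beta_{10}$ vanishes, it follows that

$$\rho_T\xrightarrow{P}\rho>0,\qquad R_T=O_P(T^{-1/2}),\qquad c_T=O_P(1), \tag{5}$$

where $\rho$ is the smallest eigenvalue of $\Sigma$.

### Proof of Theorem 1

**Lemma 1.** *For every $\gamma>0$,*

$$\rho_T\|\boldsymbol h\|^2\le R_T\|\hat{\boldsymbol\beta}_{2T}\|+\frac{\lambda}{T}c_T\|\boldsymbol h\|. \tag{6}$$

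**Proof:** Expanding the squares in $L_T(\hat{\boldsymbol\beta}_T)\le L_T(\tilde{\boldsymbol\beta}_T)$ gives

$$T\rho_T\|\boldsymbol h\|^2\le\|\boldsymbol X\boldsymbol h\|^2\le2\boldsymbol r^\top\boldsymbol X\boldsymbol h+\lambda\sum_{j=1}^p\bigl(|\tilde\beta_j|^\gamma-|\hat\beta_j|^\gamma\bigr).$$

The residual $\boldsymbol r$ is orthogonal to the columns of $\boldsymbol X_1$. Hence $2\boldsymbol r^\top\boldsymbol X\boldsymbol h=2\boldsymbol r^\top\boldsymbol X_2\hat{\boldsymbol\beta}_{2T}\le TR_T\|\hat{\boldsymbol\beta}_{2T}\|$.

In the sum, only the terms with $|\hat\beta_j|<|\tilde\beta_j|$ are positive. For $0\le s\le1$ we have $1-s^\gamma\le\max(1,\gamma)(1-s)$, by $s^\gamma\ge s$ if $\gamma\le1$ and by Bernoulli's inequality if $\gamma>1$. Taking $s=|\hat\beta_j/\tilde\beta_j|$ bounds each positive term by $\max(1,\gamma)|\tilde\beta_j|^{\gamma-1}|h_j|$. The sum is thus at most $c_T\|\boldsymbol h\|$. $\square$

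Substituting $\|\hat{\boldsymbol\beta}_{2T}\|\le\|\boldsymbol h\|$ into (6) gives $\rho_T\|\boldsymbol h\|\le R_T+c_T\lambda/T$. By (5) and (**A**4)(a), $\|\boldsymbol h\|=O_P(T^{-1/2})$. Together with (4), this proves Theorem 1. $\square$

### Proof of Theorem 2

The next lemma supplies a better substitution in (6).

**Lemma 2.** *Let $0<\gamma<1$ and $\lambda>0$. Every nonzero coordinate of $\hat{\boldsymbol\beta}_T$ has absolute value at least*

$$g_T=\left\{\frac{(1-2^{\gamma-1})\lambda}{T\|\Sigma_T\|}\right\}^{1/(2-\gamma)}.$$

**Proof:** Neither doubling nor deleting a coordinate of a minimizer can lower $L_T$. Let $\boldsymbol v$ have $j$th entry $\hat\beta_j\ne0$ and all other entries zero. By the parallelogram law,

$$0\le L_T(\hat{\boldsymbol\beta}_T+\boldsymbol v)+L_T(\hat{\boldsymbol\beta}_T-\boldsymbol v)-2L_T(\hat{\boldsymbol\beta}_T)=2\|\boldsymbol X\boldsymbol v\|^2-(2-2^\gamma)\lambda|\hat\beta_j|^\gamma.$$

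Now use $\|\boldsymbol X\boldsymbol v\|^2\le T\|\Sigma_T\|\hat\beta_j^2$ and divide by $|\hat\beta_j|^\gamma$. $\square$

Part (ii) also requires the limit law of least squares. For this we use the central limit theorem of Ibragimov (1962); see also Ibragimov & Linnik (1971, Theorem 18.5.3).

> Let $\{Z_t\}$ be a strictly stationary real sequence with mean zero. Suppose that $E|Z_1|^{2+\delta}<\infty$ and $\sum_m\alpha_Z(m)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Then the series $\tau^2=EZ_1^2+2\sum_{j\ge1}E(Z_1Z_{1+j})$ converges, and if $\tau^2>0$, then $T^{-1/2}\sum_{t=1}^TZ_t\xrightarrow{D}N(0,\tau^2)$.

**Lemma 3.** *Assume (**A**1)–(**A**3) and (**A**5), and let $\boldsymbol K$ be positive definite. Then $T^{1/2}(\tilde{\boldsymbol\beta}_{1T}-\boldsymbol\beta_{10})\xrightarrow{D}N(\boldsymbol 0,\boldsymbol K)$.*

**Proof:** Fix a nonzero $\boldsymbol a\in R^k$ and put $Z_t=e_t\,\boldsymbol a^\top\Sigma_1^{-1}\boldsymbol x_{1,t}$. By (4) and $\Sigma_{1T}\to\Sigma_1$,

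$$T^{1/2}\boldsymbol a^\top(\tilde{\boldsymbol\beta}_{1T}-\boldsymbol\beta_{10})=T^{-1/2}\sum_{t=1}^TZ_t+o_P(1).$$

Because the covariates and errors are independent, $\{Z_t\}$ is strictly stationary, with $EZ_1=0$, $E|Z_1|^{2+\delta}<\infty$ and $\tau^2=\boldsymbol a^\top\boldsymbol K\boldsymbol a>0$.

We next verify the known inequality $\alpha_Z(m)\le\alpha_e(m)+\alpha_x(m)$ (see Bradley 1986). Take $A\in\sigma(Z_t:t\le n)$ and $B\in\sigma(Z_t:t\ge n+m)$, and let $U$ and $V$ be their conditional probabilities given the whole covariate sequence. With the covariates fixed, $A$ and $B$ are past and future events of the errors, whose law is unchanged by the conditioning. Therefore $|P(A\cap B)-E(UV)|\le\alpha_e(m)$. By independence again, $U$ is a function of $(\boldsymbol x_t)_{t\le n}$ and $V$ is a function of $(\boldsymbol x_t)_{t\ge n+m}$. Both take values in $[0,1]$, so

$$|E(UV)-P(A)P(B)|=\left|\int_0^1\!\!\int_0^1\operatorname{Cov}\bigl(1_{\{U>u\}},1_{\{V>v\}}\bigr)\,du\,dv\right|\le\alpha_x(m).$$

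Adding the two bounds gives the inequality. As $s\mapsto s^{\delta/(2+\delta)}$ is subadditive, (**A**5) yields $\sum_m\alpha_Z(m)^{\delta/(2+\delta)}<\infty$. Ibragimov's theorem and the Cramér–Wold device complete the proof. $\square$

**Proof of Theorem 2:** By (**A**4)(b), $\lambda>0$ for large $T$, and

$$(T^{1/2}g_T)^{2-\gamma}=\frac{(1-2^{\gamma-1})\,\lambda T^{-\gamma/2}}{\|\Sigma_T\|}\xrightarrow{P}\infty. \tag{7}$$

By Lemma 2, either $\hat{\boldsymbol\beta}_{2T}=\boldsymbol 0$ or $g_T\le\|\hat{\boldsymbol\beta}_{2T}\|\le\|\boldsymbol h\|$. In both cases $\|\hat{\boldsymbol\beta}_{2T}\|\le\|\boldsymbol h\|^2/g_T$. Substituting this into (6) gives

$$\left(\rho_T-\frac{R_T}{g_T}\right)\|\boldsymbol h\|\le\frac{\lambda}{T}c_T.$$

By (5) and (7), the factor in parentheses tends to $\rho>0$ in probability. Hence $\|\boldsymbol h\|=O_P(\lambda/T)$, which is (3). Condition (**A**4)(a) now gives $T^{1/2}\|\boldsymbol h\|\xrightarrow{P}0$.

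Part (i) follows from (7), because

$$P(\hat{\boldsymbol\beta}_{2T}\ne\boldsymbol 0)\le P\bigl(T^{1/2}\|\boldsymbol h\|\ge T^{1/2}g_T,\ \rho_T>0\bigr)+P(\rho_T=0)\to0.$$

Part (ii) follows from Lemma 3, because $T^{1/2}(\hat{\boldsymbol\beta}_{1T}-\tilde{\boldsymbol\beta}_{1T})\xrightarrow{P}\boldsymbol 0$. $\square$

**Remark 4.1.** Suppose that data from (1) are centered and standardized before (2) is minimized. Lemmas 1 and 2 are deterministic, so they still apply.

Centering subtracts $\bar{\boldsymbol x}\bar{\boldsymbol x}^\top$ from $\Sigma_T$ and $T^{1/2}\bar e\,\bar{\boldsymbol x}$ from $T^{-1/2}\boldsymbol X^\top\boldsymbol e$, where bars denote sample means. Both corrections are $o_P(1)$, since $\bar{\boldsymbol x}\to\boldsymbol 0$ almost surely and $E(T\bar e^2)$ is bounded by (**A**1). Thus (4), (5) and Lemma 3 remain valid.

Scaling then replaces $\boldsymbol X$ by $\boldsymbol X\boldsymbol D_T^{-1}$ and $\tilde{\boldsymbol\beta}_T$ by $\boldsymbol D_T\tilde{\boldsymbol\beta}_T$, and leaves $\boldsymbol r$ unchanged. Here $\boldsymbol D_T$ is the diagonal matrix of sample standard deviations, which has a positive definite limit. So (5) holds with a new $\rho>0$, and (7) and the bounds on $\boldsymbol h$ follow as before. Multiplying by $\boldsymbol D_T^{-1}$ gives both theorems for the estimator expressed on the original scale.
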